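# A Sharp Depth Threshold for Discovering Structural Hole Spanners with Graph Neural Networks in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural hole spanners (SHSs) are often defined as the $k$ nodes of highest betweenness centrality. Shallow graph neural networks perform well on this task in experiments, although worst-case arguments call for polynomial depth. We determine the depth that is needed on Erdős–Rényi graphs and balanced block models with $n$ nodes and any fixed mean degree $\lambda>1$. For every $k=o(n)$ there is a threshold, with a window of bounded width, at
$$L^*=\log_\lambda\log(n/k)+\log^*(n/k).$$
Above it, one message-passing model of width three, without identifiers or trained parameters, finds all but a vanishing fraction of the SHSs. For fixed $k$ it finds them exactly and in the correct order, in time $O(n\log\log n)$. Below it, every local model finds only a vanishing fraction, even with unlimited width, identifiers and community labels. We also show that the maximum betweenness has order $n(\log n)^3\lambda^{-2\log^*n}$, and that the SHSs are almost disjoint from the $k$ nodes of highest degree.

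## 1. INTRODUCTION

The theory of structural holes attributes an advantage to nodes that broker between parts of a network (Burt, 1992). Betweenness centrality (BC) is a standard measure of this role (Freeman, 1977). Brandes' algorithm computes it in time $O(nm)$ on a graph with $m$ edges, which is quadratic even for sparse networks (Brandes, 2001).

Goel, Shen, Tian and Guo (2023) therefore train graph neural networks (GNNs) to recognize the $k$ nodes of highest BC. They give a worst-case depth lower bound of $\Omega(\sqrt n/\log n)$ at constant width. Their experiments, which include Erdős–Rényi and random partition graphs, use only four layers.

**Challenges:** Their work leaves two questions.

1. **Depth in large networks.** How many layers are needed on a typical network, as a function of $n$ and $k$?
2. **One model for diverse networks.** Are node identifiers necessary, and must the model be adapted when the density or the community structure changes?

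We answer both for sparse random networks with communities. An approximation of BC at a typical node would not suffice. The SHSs are large deviations, and the leading candidates differ by a relative amount of order $1/\log n$. We therefore need a second-order estimate that holds for all candidates at once.

Our contributions are as follows.

- **WalkSHS model.** Counting non-backtracking walks of length $L$ identifies the SHSs as soon as $L-L^*\to\infty$ (Theorem 1).
- **Matching lower bound.** No local model succeeds when $L-L^*\to-\infty$ (Theorem 2).
- **Description of the spanners.** We determine their betweenness and degree. Their proportion of cross-community edges is merely average (Theorem 3).

**Organization.** Earlier work is covered in Section 2 and definitions in Section 3. Section 4 gives the model and the theorems, Section 5 proves them, and Section 6 lists open questions.

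## 2. RELATED WORK

Table 1 summarizes the closest results.

| Reference | Subject | Type of result |
|---|---|---|
| Goel et al. (2023) | Depth for top-$k$ BC | Worst-case bound, experiments |
| Ercsey-Ravasz and Toroczkai (2010) | Range-limited BC rankings | Heuristic, experiments |
| Exarchakos et al. (2026) | Local proxies for BC rankings | Experiments, open problem |
| Frieze and Raut (2024) | Largest ball of fixed radius | Theorem |
| This paper | Depth for top-$k$ BC in random networks | Sharp threshold |

*Table 1: Closest earlier work.*

### 2.1 Network Centrality based Results

Ercsey-Ravasz and Toroczkai (2010) related BC heuristically to the growth of the shells around a node. They observed that the top of the ranking freezes at a short range. This is the closest precursor of Theorem 1. Kornbluth et al. (2018) and Loomba and Jones (2021) give analytic approximations of BC in random graphs. Van der Hofstad and Pandey (2023) ask when BC can be approximated locally, and Exarchakos et al. (2026) raise the question for rankings. Non-backtracking walks were proposed as a centrality measure by Martin et al. (2014).

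### 2.2 Machine Learning based Results

Learned BC rankings appear in Fan et al. (2019), Maurya et al. (2019), Goel et al. (2023) and Dachille et al. (2026). Loukas (2020) proves universality with identifiers, together with worst-case trade-offs between depth and width. We know of no earlier proof that a shallow model finds the nodes of highest BC in a sparse random graph.

### 2.3 Random Graph based Results

Branching-process limits govern typical distances (van der Hofstad et al., 2005), and slowly growing neighborhoods govern the diameter (Riordan and Wormald, 2010). Frieze and Raut (2024) determine the largest ball of fixed radius, whereas our radius grows. We borrow the labelled-tree coupling of Norros and Reittu (2006), the expansion of connected sets as in Fountoulakis and Reed (2008), and the tilting method of Bahadur and Ranga Rao (1960).

## 3. PRELIMINARIES AND PROBLEM DEFINITIONS

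### 3.1 Preliminaries

***Notations.*** We write $d(s,t)$ for graph distance, $B_r(v)$ and $S_r(v)$ for balls and spheres, and $\partial U$ for the outer vertex boundary of $U$. Logarithms are natural unless a base is shown. The number of logarithms needed to bring $x$ to at most $1$ is $\log^*x$.

***Random networks.*** Fix $\lambda>1$, an integer $q\ge1$, and a symmetric stochastic $q\times q$ matrix $\Pi$ with positive entries. Split the $n$ nodes into equal communities $V_1,\dots,V_q$. In the graph $G$, nodes of $V_i$ and $V_j$ are joined independently with probability $1-e^{-\lambda q\Pi_{ij}/n}$. For $q=1$ this is within total variation distance $o(1)$ of $G(n,\lambda/n)$. Let $\zeta>0$ solve $\zeta=1-e^{-\lambda\zeta}$.

***Graph neural networks.*** A *local model of depth $L$* gives each node $v$ a score that depends only on the subgraph induced by $B_L(v)$. It may use identifiers, community labels, random bits, and the values $n,k,\lambda,\Pi$. It returns the $k$ nodes of highest score, with ties broken by identifier. Every message-passing GNN with $L-1$ layers and one-hop ego-network features is such a model, whatever its width.

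**Definition 1 (Betweenness centrality).** Let $\sigma_{st}$ be the number of geodesics from $s$ to $t$. Let $\delta_{st}(v)$ be the fraction of them that contain $v$, or zero if there are none. Then
$$BC(v)=\sum_{s\ne v\ne t}\delta_{st}(v),$$
summed over ordered pairs. The *SHSs* are the $k$ nodes of highest BC.

### 3.2 Problem Definition

The *precision* of a model is the fraction of its $k$ returned nodes that are SHSs.

**Problem 1: Depth in large networks.**

***Input:*** The graph $G$ and an integer $1\le k=o(n)$.

***Goal:*** Find the least depth at which precision can tend to one.

**Problem 2: One model for diverse networks.**

***Input:*** The same data, without identifiers or community labels.

***Goal:*** Attain that depth with layers that do not depend on $n,k,\lambda,q$ or $\Pi$.

## 4. PROPOSED MODEL

### 4.1 WalkSHS: Aggregation Mechanism

The only input feature is the degree. Let $N_l(v)$ count the non-backtracking walks of length $l$ from $v$. The embedding at layer $l$ is $(\deg v,N_{l-1}(v),N_l(v))$, with $N_0=1$ and $N_1=\deg$.

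**Neighborhood aggregation.** Node $v$ sums $N_l$ over its neighbors.

**Combine function.** It then removes the walks that backtrack:
$$N_{l+1}(v)=\sum_{u\sim v}N_l(u)-\big(\deg v-\mathbf 1_{\{l\ge2\}}\big)N_{l-1}(v).$$

The score is $N_L(v)$. Throughout, $1\le k=o(n)$, and
$$y=\log(n/k),\qquad L^*=\log_\lambda y+\log^*(n/k).$$

**Theorem 1.** *If $L-L^*\to\infty$ and $L=O(\log\log n)$, the precision of WalkSHS tends to one in probability. For fixed $k$, with probability tending to one, it returns exactly the SHSs in the order of their betweenness.*

**Theorem 2.** *If $L-L^*\to-\infty$, the precision of every local model of depth $L$ tends to zero in probability.*

**Theorem 3.** *Let $w$ be the number defined in (7), which satisfies $w\asymp y\,\lambda^{-\log^*y}$.*

1. *The $k$-th largest betweenness is $(\zeta^2+o_{\mathbb P}(1))\,w^2\,n\log_\lambda n$.*
2. *All but $o_{\mathbb P}(k)$ SHSs have degree $o(y/\log y)$. Only $o_{\mathbb P}(k)$ SHSs are among the $k$ nodes of highest degree.*
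3. *With $o_{\mathbb P}(k)$ exceptions, an SHS in $V_i$ has a fraction $\Pi_{ij}+o(1)$ of its neighbors in $V_j$.*

### 4.2 Complexity Analysis

WalkSHS needs no training and uses $O(L(n+m))$ arithmetic operations. With high probability this is $O(n\log\log n)$, and the numbers involved have $O(\log\log n)$ bits.

## 5. ANALYSIS

We first express $BC(v)$ through a branching process (Lemma 3). We then show that, at the extremes, this expression ranks nodes as the martingale limit of that process does (Lemma 7). Finally we pass from one node to the whole graph.

### 5.1 Setup

Put $\ell=\log n$, $H=\log_\lambda n$ and $Y=\ell^7$. Constants $c,C>0$ depend only on $\lambda$ and $\Pi$ and may change from line to line.

We take integers $K$ and $R$ of order $\log\ell$. The ratio $K/\log\ell$ is chosen large first, and then $R/K$ is chosen large, with $R\ge L$. The symbol $\varepsilon_R$ denotes any quantity bounded in absolute value by $\ell^C\lambda^{CK}e^{-cR}$. We choose $R$ so that each of the finitely many such bounds below is $O(\ell^{-4})$.

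**The tree.** Let $\mathcal T$ be a Galton–Watson tree with Poisson$(\lambda)$ offspring. A node $u$ has depth $|u|$, and has $Z_j(u)$ descendants $j$ generations below it. Put $W_j(u)=\lambda^{-j}Z_j(u)$ and $W(u)=\lim_jW_j(u)$. We omit $u$ at the root.

The limit $W$ has mean one, is positive with probability $\zeta$, and has a density on $(0,\infty)$ (Athreya and Ney, 1972). The function $\varphi(t)=\log\mathbb Ee^{tW}$ satisfies
$$\varphi(\lambda t)=\lambda(e^{\varphi(t)}-1).\tag{1}$$
Induction over generations gives $\varphi(t)\le t+Ct^2$ near zero, so (1) shows that $\varphi$ is finite everywhere. The inequalities of Doob and Bernstein give, for $z\ge1$,
$$\mathbb P\big(\sup\nolimits_iW_i>Cz\big)+\mathbb P\big(|W-W_j|>Cz\lambda^{-j/2}\big)\le e^{-20z}.\tag{2}$$
With $z=\ell$, we apply these bounds simultaneously to all nodes of depth at most $H$ and all $j\le H$.

**The coupling.** Label the root $v$. A child of a node labelled in $V_i$ receives, with probability $\Pi_{ij}$, a uniform label in $V_j$.

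Process the nodes generation by generation, in order of label. Join the current label to those labels of its children that have not yet been processed. A child whose label already belongs to a surviving node is a *collision*, and is deleted with its descendants. This generates the component of $v$ in $G$, and the survivors form a breadth-first tree.

*Mark* the parent of each collision and both ends of each non-tree edge. By (2) and a Chernoff bound, outside probability $O(n^{-10})$,
$$\#\{\text{marked nodes of depth }j\}\le C(\ell+\ell^2\lambda^{2j}/n)\qquad(j\le H).\tag{3}$$

Call $v$ *acyclic* if $B_{3R}(v)$ induces a tree, and *cyclic* otherwise. Let $\mathcal N_v$ be the event that $v$ is acyclic and no node of depth less than $3R$ is marked. On $\mathcal N_v$, the ball $B_{3R}(v)$ agrees with $\mathcal T$.

When the first $3R+1$ generations have size $\ell^{O(1)}$, the event $\mathcal N_v$ has conditional probability $1-o(1)$ given the unlabelled tree. The same holds given any $G$ in which $v$ is acyclic with a ball of that size. Indeed, only children that create no new edge can then spoil $\mathcal N_v$, and each pair of labels produces one with probability $O(1/n)$.

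We may therefore compute probabilities for acyclic nodes on $\mathcal N_v$, at the cost of a factor $1+o(1)$ and an additive $O(n^{-4})$.

### 5.2 Geometry of the Network

Define
$$\tau(s)=\min\{r:|B_r(s)|\ge Y\},\qquad X(s)=\lambda^{-R}|S_R(s)|.$$

**Lemma 1.** *There is a constant $\eta>0$ such that, outside probability $O(n^{-4})$, the following hold for all nodes $s,t$.*

*(a) $|B_r(s)|\le C\ell\lambda^r$ for all $r$. Every connected set $U$ with $|U|\le n^{0.9}$ satisfies $\eta|U|-C\ell\le|\partial U|\le C(|U|+\ell)$.*

*(b) If $\tau=\tau(s)<\infty$, then $|S_\tau(s)|\asymp Y$ and*
$$|S_r(s)|=(1+O(\ell^{-3}))\lambda^{r-\tau}|S_\tau(s)|\qquad(\tau\le r\le\tau+0.9H).$$
*If also $r\ge\tau+C\log\ell$, each community holds a fraction $1/q+O(\ell^{-3})$ of $S_r(s)$.*

*(c) $d(s,t)\le\tau(s)+\tau(t)+H$.*

*(d) If $\tau(s)\le R$, the component of $s$ has $(\zeta+O(\ell^{-3}))n$ nodes, and*
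$$|B_r(s)|/n=\Phi_r(X(s))+O(\ell^{-3})\qquad(r\le\ell^2).$$
*Here $\Phi_r$ is deterministic, vanishes for $r\le0.9H$, and satisfies $0\le\Phi_r(x)\le\min(1,Cx\lambda^r/n)$.*

*(e) If $B_R(s)$ induces a tree and $r\le0.6H$, at most $C\ell^2\lambda^{r-R}$ nodes $u\in S_r(s)$ have $\sigma_{su}>1$.*

**Proof.** (a) The first bound follows from (2). Counting spanning trees, the expected number of connected sets of size $u$ is at most $n(e\lambda)^u$. The boundary size is independent of the internal edges, and is a sum of independent indicators with mean $(1-o(1))\lambda u$. Since $e\lambda<e^\lambda$, Chernoff bounds and a union bound give both inequalities for small $\eta$.

(b) Part (a) gives $|S_\tau|\asymp Y$. Given the exploration to radius $r$, the count $|S_{r+1}\cap V_j|$ is binomial with mean
$$\big(1-O(|B_r|/n)\big)\,\lambda\sum_i\Pi_{ij}|S_r\cap V_i|.$$
Its relative deviation is $O(\sqrt{\ell/|S_r|})$. These errors sum geometrically to $O(\ell^{-3})$. Balance follows because $\Pi$ strictly contracts the vectors orthogonal to the constants.

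(c) Suppose both $\tau$-values are finite. Explore from $s$ to radius $\tau(s)+\lfloor H/2\rfloor$, and from $t$ to radius $\tau(t)+\lfloor H/2\rfloor-1$. If the balls are disjoint, their outer spheres have at least $cY\sqrt n$ nodes each, and the pairs between them are unexposed. All these pairs are non-edges with probability at most $e^{-cY^2}$.

(d) Let $\mathbf x_r$ list the fractions of the communities that lie in $B_r(s)$. Hoeffding's inequality gives, coordinatewise,
$$1-\mathbf x_{r+1}=(1-\mathbf x_r)e^{-\lambda\Pi(\mathbf x_r-\mathbf x_{r-1})}+O(n^{-0.45}).$$
Multiplying by $e^{\lambda\Pi\mathbf x_r}$ and telescoping gives $\mathbf x_{r+1}=F(\Pi\mathbf x_r)+O(n^{-0.4})$, where $F(x)=1-e^{-\lambda x}$.

At $r_0=\lfloor0.9H\rfloor$, part (b) shows that every coordinate is $(1+O(\ell^{-3}))x_*$, where
$$x_*=\frac{X(s)\lambda^{r_0+1}}{(\lambda-1)n}=n^{-0.1+o(1)}.$$
For $r>r_0$, define $\Phi_r(X(s))=F^{\circ(r-r_0)}(x_*)$. The map $F$ is increasing and concave with $F(0)=0$, so it does not increase relative errors. This proves the formula.

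By (a), every finite $\tau$ is $O(\ell)$. By (c), $B_{\ell^2}(s)$ is therefore the whole component. The iterates of $F$ converge geometrically to $\zeta$, which gives its size.

(e) Such a node descends from the deeper end of a non-tree edge, at some depth $j>R$. Multiply (3) by $C\ell\lambda^{r-j}$ and sum over $j$. ∎

In the next two lemmas we work on the event of Lemma 1. The nodes with finite $\tau$ form one component, the *giant*. We first control the nodes whose neighborhoods grow slowly, uniformly over the graph.

**Lemma 2.** *There are constants $c_1,C_1>0$ such that, for every $v$, every $j\ge C_1\log\ell$ and every $0\le i\le0.6H$,*
$$\#\{s:\ j\le\tau(s)<\infty,\ d(s,v)\le\tau(s)+i\}\le C\ell(1+\lambda^{i-c_1j}).$$

**Proof.** It suffices to bound any nonempty set $U_0$ of at most $n^{0.7}$ such nodes. Choose $r_1=O(\log\ell)$ with $(1+\eta/4)^{r_1}\ge Y$, and let
$$U=\bigcup_{s\in U_0}B_{\tau(s)-1-r_1}(s).$$
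Then $|B_{r_1}(U)|<Y|U|$. Hence some $U'=B_r(U)$ with $r<r_1$ satisfies $|\partial U'|\le\eta|U'|/4$.

Each component of $U'$ has at least $j/2$ nodes and comes within distance $i+r_1+1$ of $v$. Put $i_0=\max(0,i-\lfloor c_1j\rfloor)$. Let $P$ consist of $B_{i_0}(v)$ and a shortest path from this ball to each component. For large $C_1$, each path adds at most $2c_1j$ nodes. Thus
$$|P|\le C\ell\lambda^{i_0}+4c_1|U'|.$$
Both $P$ and $U'\cup P$ are connected, so Lemma 1(a) gives
$$\eta|U'|-C\ell\le|\partial U'|+|\partial P|\le(\eta/4+Cc_1)|U'|+C\ell\lambda^{i_0}.$$
For small $c_1$ this yields $|U_0|\le|U'|\le C\ell\lambda^{i_0}$. ∎

Within the giant, write $\bar d(s,u)=\max(0,d(s,u)-\tau(s))$. Lemmas 1(a) and 2 show that only $\ell^{O(1)}$ nodes $t$ have $\bar d(t,u)=0$. Summing this bound over $B_i(u)$, at most $M\lambda^i$ nodes have $\bar d(t,u)\le i$, where $M=\ell^C$.

Suppose $0<\bar d(s,u)\le H$ and $u$ lies on a geodesic from $s$ to $t$. Then Lemma 1(c) gives $\bar d(t,u)\le H-\bar d(s,u)$. Therefore
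$$\sum_t\delta_{st}(u)\le Mn\lambda^{-\bar d(s,u)}\qquad\text{whenever }\bar d(s,u)\le H,\tag{4}$$
the case $\bar d(s,u)=0$ being trivial.

### 5.3 A Formula for Betweenness

Call a node $s$ *regular*, in $G$ or in $\mathcal T$, if $X(s)\ge\lambda^{-K}$. By Lemma 1(b), regular nodes of $G$ have $\tau\le2K$, and irregular ones have $\tau>K$.

For $s\in\mathcal T$ of depth $a\ge1$, let $s_j$ be its ancestor of depth $j$, so that $s_a=s$. With $\beta=1-\lambda^{-2}$ and the convention $0/0=0$, define
$$D_s=W+\beta\sum_{j=1}^a\lambda^jW(s_j),\qquad \mu_s=\frac{W-W(s_1)/\lambda}{D_s}\in[0,1],$$
$$\Lambda=\sum_{|u|=1}\big(W(u)/\lambda\big)^2,\qquad Q=W^2-\Lambda,\qquad \Psi=\sum_{\substack{1\le|s|\le2R\\ s\text{ regular}}}\mu_s .$$

**Lemma 3.** *There is a deterministic $\kappa=(\zeta^2/2+o(1))H$ such that, on $\mathcal N_v$ and outside probability $O(n^{-4})$,*
$$\frac{BC(v)}{2n}=\kappa Q+(\zeta+O(\ell^{-3}))\Psi+O(\ell).$$

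**Proof.** *Step 1: charge each pair to its nearer endpoint.* For $a=d(s,v)$, let
$$\chi(t)=\mathbf 1_{\{d(s,t)>2a\}}+\tfrac12\mathbf 1_{\{d(s,t)=2a\}},\qquad\Delta_s=\sum_t\chi(t)\delta_{st}(v).$$
Then $BC(v)=2\sum_{s\ne v}\Delta_s$. With $A=\lfloor H/2\rfloor+2K$, we claim that
$$BC(v)=2\sum_{\substack{s\text{ regular}\\1\le d(s,v)\le A}}\Delta_s+O(n\ell).\tag{5}$$

This is trivial if $v$ is outside the giant. Otherwise, consider the pairs with an irregular endpoint $s$ such that $\bar d(s,v)\le0.6H$. By Lemma 2, only $O(\ell)$ such endpoints have $\bar d(s,v)\le c_1K$, and they contribute $O(n\ell)$. By Lemma 2 and (4), the others contribute at most $C\ell^2M\lambda^{-c_1K}n\le n$.

In any remaining pair with a geodesic through $v$, one endpoint has $\bar d\le H/2$, by Lemma 1(c). It is therefore regular and within distance $A$ of $v$. Every endpoint at least as near has $\bar d\le A\le0.6H$, and is regular too. This proves (5).

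*Step 2: remove sources affected by collisions.* Call $s\in\mathcal T$ *dirty* if some ancestor of $s$ has a marked descendant at most $R$ generations below it. Here a node counts as its own ancestor and descendant. All other nodes are *clean*. Deleted nodes are dirty.

On $\mathcal N_v$, (3) bounds the number of dirty nodes of depth $a\le A$ by
$$\sum_{j=3R}^{a+R}C(\ell+\ell^2\lambda^{2j}/n)\,\ell\lambda^{a-j+R}\le C\ell^2\lambda^{a-2R}.$$
By (4), dirty sources contribute $O(n)$ to (5).

Let $s$ be clean and of depth $a$. Its $R$-ball is the same tree in $G$ as in $\mathcal T$. Put $r=a+R$, and let $U$ be the set of nodes of depth $R$ that do not descend from $s_1$.

Consider a path from $s$ to $U$ that uses a non-tree edge. It reaches its first marked node by going up $i$ steps and down $i'>R$ steps. Its length is therefore at least $i+i'+(a-i+i'-R)>r$. So each $u\in U$ has a unique geodesic from $s$, which has length $r$ and passes through $v$. No other node of $S_r(s)$ has a geodesic from $s$ through $v$.

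*Step 3: evaluate one source.* For an arbitrary pair $(s,v)$, expose the edges incident to $B_{r-1}(s)$, where $r=d(s,v)+R$. Set
$$\Gamma_j=\{u\in S_r(s)\cap V_j:\sigma_{su}=1\},\qquad\omega_u=\sum_{t:\,d(s,t)\ge r}\chi(t)\delta_{st}(u).$$
Let $U_j\subseteq\Gamma_j$ consist of the nodes whose geodesic passes through $v$. These sets are determined by the exposed edges.

A permutation of $\Gamma_j$ preserves the law of the unexposed edges and permutes the weights $\omega_u$. Given their multiset, the weights on $U_j$ are thus a sample without replacement. Hoeffding's (1963) inequality gives, outside probability $2e^{-2\ell^2}$,
$$\Big|\sum_{u\in U_j}\omega_u-\frac{|U_j|}{|\Gamma_j|}\sum_{u\in\Gamma_j}\omega_u\Big|\le\ell\sqrt{|U_j|}\,\max_u\omega_u.$$
We take a union bound over $s,v,j$.

Now let $s$ be clean and regular, with $a\le A$. Then $U_j=U\cap V_j$ and $\Delta_s=\sum_{u\in U}\omega_u+O(\ell\lambda^R)$. We use four estimates.

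- By (4), $\omega_u\le Mn\lambda^{2K-r}$. The sampling error is thus $\varepsilon_Rn\lambda^{-a}$.
- By Lemma 1(b,e), $|\Gamma_j|=(1+O(\ell^{-3}))\lambda^rX(s)/q$.
- By Lemma 1(d,e), the total weight on $\bigcup_j\Gamma_j$ is $n(T_a(X(s))+O(\ell^{-3}))$, where $T_a=\zeta-\frac12(\Phi_{2a}+\Phi_{2a-1})$.
- We have $q\lambda^{-R}|U_j|=W-W(s_1)/\lambda+\varepsilon_R$. This follows from (2) and the contraction of $\Pi$, because the community counts of successive generations satisfy $\mathbf z_{i+1}=\lambda\Pi\mathbf z_i+O(\ell\lambda^{i/2})$.

Together they give
$$\frac{\Delta_s}n=\lambda^{-a}\left[\frac{W-W(s_1)/\lambda}{X(s)}\big(T_a(X(s))+O(\ell^{-3})\big)+\varepsilon_R\right].\tag{6}$$
We may sum the right side over all regular nodes of $\mathcal T$ with $1\le a\le A$. The dirty nodes and the terms $\varepsilon_R$ add only $O(1)$.

*Step 4: sources of depth $a>2R$.* For $|u|=a-R$, let $\alpha_u$ be the sum of $T_a(X(s))/|S_R(s)|$ over the regular nodes $s$ that lie $R$ generations below $u$. It depends only on the subtree of $u$, and $|\alpha_u|\le\lambda^KW_R(u)$.

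The Poisson Galton–Watson tree is unimodular: under any isomorphism-invariant transport, the expected mass sent from the root equals the expected mass received (Aldous and Lyons, 2007). Hence
$$\mathbb E\alpha_u=\kappa_a:=\mathbb E\big[T_a(W_R)\mathbf 1_{\{W_R\ge\lambda^{-K}\}}\big].$$
For each child $u_1$ of the root, Bernstein's inequality and (2) give
$$\lambda^{R-a}\sum_{u\text{ below }u_1}\alpha_u=\kappa_aW(u_1)/\lambda+\varepsilon_R.$$

The main terms of (6) at depth $a$ therefore sum to $\kappa_aQ+\varepsilon_R$. The same calculation with $1$ in place of $T_a$ bounds all the $O(\ell^{-3})$ terms by $O(\ell^{-3}HQ+1)=O(1)$.

Put $\kappa=\sum_{2R<a\le A}\kappa_a$. Its asymptotics follow from $|\kappa_a|\le1$ and $\kappa_a=\zeta^2+o(1)+O(\lambda^{2a}/n)$.

*Step 5: sources of depth $a\le2R$.* Here $T_a=\zeta$. Split $S_R(s)$ according to the last common ancestor with $s$. With $Z_j=0$ for $j<0$,
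$$|S_R(s)|=\sum_{i=0}^aZ_{R-i}(s_{a-i})-\sum_{i=1}^aZ_{R-i-1}(s_{a-i+1}).$$
By (2), $X(s)=\lambda^{-a}D_s+O(\ell\lambda^{-R/2})$. These sources thus contribute $(\zeta+O(\ell^{-3}))\Psi$. ∎

### 5.4 Extreme Values of the Tree

Define $\theta>0$, $w$ and $b$ by
$$\theta\varphi'(\theta)-\varphi(\theta)=y,\qquad w=\varphi'(\theta),\qquad b=w-\theta^{-1}\log\big(\theta\sqrt{2\pi\varphi''}\big).\tag{7}$$
Derivatives without an argument are taken at $\theta$.

Let $d\mathbb P_t=e^{tW-\varphi(t)}d\mathbb P$. Under $\mathbb P_t$, the root has Poisson$(\lambda+\varphi(t))$ children, whose subtrees are independent with law $\mathbb P_{t/\lambda}$.

**Lemma 4.** *We have $\theta\asymp\lambda^{\log^*y}$, $\theta w\sim y$ and $\varphi(\theta)=o(y/\log y)$. For each fixed $j\ge0$, we have $\varphi^{(j)}(\theta)=y^{1+o(1)}$ and $\mathbb E_{\theta/\lambda}W^j=y^{o(1)}$.*

**Proof.** For large $x$, $e^x\le\lambda(e^x-1)\le e^{2x}/2$. Iterating (1) therefore gives $\log^*\varphi(t)=\log_\lambda t+O(1)$. Differentiating (1) gives, for $j\ge1$,
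$$\varphi^{(j)}(t)=\lambda^{-j}(\lambda+\varphi(t))\,\mathbb E_{t/\lambda}W^j\ge\lambda^{-j}\varphi(t).$$

Let $M_j(t)=\max_{1\le i\le j}\varphi^{(i)}(t)$. Moments are polynomials in cumulants, so $\mathbb E_{t/\lambda}W^j=O(M_j(t/\lambda)^j)$. Hence
$$\log M_j(t)\le O(1)+\varphi(t/\lambda)+j\log M_j(t/\lambda).$$
Divide by $\varphi(t/\lambda)\sim\log\varphi(t)$ and use $\varphi(t/\lambda^2)=o(\varphi(t/\lambda))$. This gives $M_j(t)=\varphi(t)^{1+o(1)}$, and then $\mathbb E_{t/\lambda}W^j\le(\log\varphi(t))^{O(1)}$.

Applying the identity for $j=1$ twice shows that $t\varphi'(t)/(\varphi(t)\varphi(t/\lambda))\to\infty$. All the claims follow. ∎

Put $\xi=\theta(W-b)$, $\xi_L=\theta(W_L-b)$ and $\nu=e^y\,\mathbb P=(n/k)\,\mathbb P$. Then
$$d\nu=\theta\sqrt{2\pi\varphi''}\;e^{-\xi}\,d\mathbb P_\theta=y^{1/2+o(1)}e^{-\xi}\,d\mathbb P_\theta.\tag{8}$$

An event is *negligible* if its $\nu$-measure tends to zero. Such an event affects $o(k)$ acyclic nodes in expectation. We write $\xi'\approx\xi''$ if the event
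$$\{\max(\xi',\xi'')>x,\ |\xi'-\xi''|>\varepsilon\}$$
is negligible for all fixed $x$ and $\varepsilon>0$. This relation is transitive.

Let $\mathcal F_L$ be generated by the first $L$ generations of $\mathcal T$. By Lemma 4,
$$\rho:=\theta^2w\lambda^{-L}\asymp\lambda^{L^*-L}.$$
For a candidate, $\rho$ is the order of the variance of $\xi$ that remains after $L$ generations. This is the origin of the threshold.

**Lemma 5.**

*(a) For fixed $x$, $\nu(\xi>x)\to e^{-x}$. For all $x$, $\nu(\xi>x)\le Ce^{-x}$.*

*(b) If $L-L^*\to\infty$, then $\xi_L\approx\xi$.*

*(c) If $L-L^*\to-\infty$, then $\{\mathbb P(\xi>x\mid\mathcal F_L)>\varepsilon\}$ is negligible for all fixed $x$ and $\varepsilon>0$.*

**Proof.** (a) Let $\psi_\theta(t)=\mathbb E_\theta e^{itW}$. The compound Poisson structure gives
$$-\log|\psi_\theta(t)|=\lambda\,\mathbb E\big[e^{\theta W/\lambda}(1-\cos(tW/\lambda))\big]=(\lambda+\varphi(\theta))\big(1-\operatorname{Re}\psi_{\theta/\lambda}(t/\lambda)\big).$$
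The first equality shows that $|\psi_\theta(t)|$ decreases in $\theta$. Since $W$ has an absolutely continuous part, $|\psi_0(t)|\le1-c\min(t^2,1)$. The second equality now gives
$$|\psi_\theta(t)|\le e^{-c\varphi(\theta)\min(t^2,1)}.$$
This is at most $\exp(-y^{0.1})$ for $|t|>y^{-0.4}$. For $|t|\le y^{-0.4}$,
$$\log\psi_\theta(t)=itw-t^2\varphi''/2+O(|t|^3\varphi'''),$$
and the error is $o(1)$. Also $w-b=o(\sqrt{\varphi''})$.

Let $h$ be smooth with compact support. Fourier inversion shows that $\theta\sqrt{2\pi\varphi''}\,\mathbb E_\theta h(\xi-x)$ is bounded uniformly in $x$, and tends to $\int h$ at $x=0$. Together with (8), this proves (a).

(b) The central limit theorem gives $\mathbb P(W\ge W_L\mid\mathcal F_L)\ge c$. Hence $\nu(\xi_L>x)\le Ce^{-x}$ for all $x$. Since $\theta(w-b)\to\infty$, the event $W_L>w$ is negligible.

On $\{W_L\le w\}$, for each fixed real $t$,
$$\mathbb E[e^{t(\xi-\xi_L)}\mid\mathcal F_L]\le e^{Ct^2\rho}\to1.$$
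Split the range $\xi_L\le x$ into unit intervals. For fixed $t>1$, this gives
$$\nu\big(\max(\xi,\xi_L)>x,\ |\xi-\xi_L|>\varepsilon\big)\le Ce^{-x}\Big(e^{-t\varepsilon}+\sum_{j\ge1}e^{(1-t)j}\Big)+o(1).$$
Now let $t\to\infty$.

(c) Fix $J>0$. If $W_L\ge w/2$, the Berry–Esseen theorem gives
$$\mathbb P(x<\xi\le x+J\mid\mathcal F_L)\le C(J\rho^{-1/2}+w^{-1/2}).$$
If $W_L<w/2$, Chebyshev's inequality bounds the same probability by $C/w$. Both bounds tend to zero.

On the event in (c), we therefore have $\mathbb P(\xi>x+J\mid\mathcal F_L)\ge\varepsilon/2$ for large $n$. By (a), its $\nu$-measure is at most $Ce^{-x-J}/\varepsilon$. Let $J\to\infty$. ∎

### 5.5 Betweenness at the Extremes

The term $\Psi$ can be larger than the gaps between candidates. We show that it is almost the same for all of them.

**Lemma 6.**

*(a) For $\ell^{1/4}\le z\le\ell$, we have $\Psi\le CRz^2$ outside probability $e^{-10z}$.*

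*(b) Let $y\ge\ell^{1/4}$. There is a deterministic $f\in[0,y^{2.1}]$ such that the following holds outside probability $e^{-3y}$. If $W\le w$, then $\Psi\le f+y^{2-c}$. If moreover $W\ge w-y^{0.1}$, and $W(u)\le y^{0.01}$ whenever $1\le|u|\le2R$, then $\Psi\ge f-y^{2-c}$.*

**Proof.** Call $u$ *heavy* if $W(u)>\varepsilon_0$, where $\varepsilon_0$ is a small constant. Let $J(u)$ count the descendants $s$ of $u$ such that the path from $u$ to $s$, ends included, has no heavy node.

We first show that $J$ has an exponential moment. Let $J_j$ count only the nodes fewer than $j$ generations down, and put $a_j=\mathbb E[x^{J_j};W\le\varepsilon_0]$ for $x>1$. Every child $u$ of a non-heavy node has $W(u)\le\lambda\varepsilon_0$. Hence
$$a_{j+1}\le x\exp\Big(\lambda\big(a_j+\mathbb P(\varepsilon_0<W\le\lambda\varepsilon_0)-1\big)\Big).$$
Since $\lambda(1-\zeta)<1$, some $a_*>1-\zeta$ satisfies $e^{\lambda(a_*-1)}<a_*$. For small $\varepsilon_0$ and $x$ close to one, induction gives $a_j\le a_*$ for all $j$. This proves the claim.

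For $g\ge1$, a Chernoff bound now gives, outside probability $e^{-20z}$,
$$\sum_{|u|=i+1}J(u)\mathbf 1_{\{J(u)\ge g\}}\le C(Z_{i+1}e^{-cg}+z).$$

Call $s$ *$g$-light* if $a=|s|\ge g$ and none of $s_{a-g+1},\dots,s_a$ is heavy. Let $i$ be the depth of its last heavy ancestor, or zero if there is none. Then $s$ is counted in the sum above, and (2) gives $\mu_s\le\min(1,Cz\lambda^{-i})$. Summing over $i<2R$,
$$\sum_{\substack{|s|\le2R\\ s\ g\text{-light}}}\mu_s\le CR(z^2e^{-cg}+z).\tag{9}$$
The heavy nodes of each depth contribute at most $Cz^2$. Taking $g=1$ proves (a).

For (b), take $z=y$ and $g=\lfloor0.05\log_\lambda y\rfloor$. Note that $R=O(\log y)$. The depths with $\lambda^a<\sqrt y$ contain $O(y^{3/2})$ nodes. At the other depths, put
$$\tilde\mu_s=\mathbf 1_{\{s\text{ is not }g\text{-light}\}}\frac{w}{w+\beta\sum_{j=a-2g+1}^a\lambda^jW(s_j)}.$$

Group the nodes of depth $a$ by their ancestor $u$ of depth $a-2g$. The group sums of $\tilde\mu_s$ are independent and identically distributed, with some mean $m_a$. Each is at most $Cy\lambda^{3g-a}W_{2g}(u)$. Bernstein's inequality and (2) give
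$$\sum_{|s|=a}\tilde\mu_s=m_a\lambda^{a-2g}W+O(y^2\lambda^{2g-a/2}).$$
Set $f=w\sum_am_a\lambda^{a-2g}$, summed over these depths. Then $f\le CRy^2\lambda^g\le y^{2.1}$, and
$$\sum_s\tilde\mu_s=fW/w+O(y^{1.85}).$$

If $W\le w$, then $\mu_s\le\tilde\mu_s$ unless $s$ is $g$-light. With (9), this gives the upper bound.

Under the additional hypotheses, the numerator of $\mu_s$ is at least $w-2y^{0.1}$. The terms of $D_s$ omitted from $\tilde\mu_s$ total $O(y^{0.01}\lambda^{a-2g})$. If $\tilde\mu_s>0$, the retained terms total at least $c\lambda^{a-g}$. Thus $\mu_s\ge(1-Cy^{-0.04})\tilde\mu_s$.

Nodes with $\tilde\mu_s>0$ are regular, by Step 5 of Lemma 3. Using (a), we obtain $\sum_s\tilde\mu_s\le\Psi+y^{1.97}$. Finally $fW/w\ge f-y^{1.3}$, which gives the lower bound. ∎

Set $f=0$ when $y<\ell^{1/4}$. Rescale betweenness by the deterministic increasing map
$$\widetilde{BC}(v)=\frac{\theta}{2\kappa b}\left(\frac{BC(v)}{2n}-\zeta f-\kappa(b^2-\varphi'')\right).$$

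**Lemma 7.** *On $\mathcal N_v$, we have $\widetilde{BC}(v)\approx\xi$.*

**Proof.** Fix $x$. Under $\mathbb P_\theta$, the variable $\Lambda$ is compound Poisson with nonnegative jumps, mean $\varphi''$ and variance $\varphi^{(4)}$. The following events are negligible.

1. The event $W>w$, by Lemma 5(a). So are the exceptional events of Lemmas 3 and 6, where we take $z=\max(y,\ell^{1/4})$.
2. The event that $W\ge b-y^{0.1}$ and $\Lambda<\varphi''-y^{0.9}$. Its $\mathbb P_\theta$-probability is at most $\exp(-y^{1.8}/(2\varphi^{(4)}))$. This outweighs the factor $y^{O(1)}e^{\theta y^{0.1}}$ from (8).
3. The event that $\xi>x-1$ and $\Lambda>\varphi''+y^{0.9}$. Chebyshev's inequality bounds its $\mathbb P_\theta$-probability by $y^{-0.8+o(1)}$, and (8) applies.
4. For $y\ge\ell^{1/4}$, the event that $\xi>x-1$ and $W(u)>y^{0.01}$ for some $1\le|u|\le2R$. Under $\mathbb P_\theta$, the expected number of nodes at these depths is at most $Cw\lambda^{2R}=y^{O(1)}$. Each $W(u)$ has $j$-th moment at most $\mathbb E_{\theta/\lambda}W^j=y^{o(1)}$. Take $j$ large and use (8).

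Work outside these events. Lemmas 3 and 6 give
$$BC(v)/(2n)-\zeta f\le\kappa Q+O(y^{2-c}+\ell),$$
with equality when $\xi>x-1$. Since $\theta(y^{2-c}+\ell)/(\kappa b)\to0$,
$$\widetilde{BC}(v)\le\frac{\theta(Q-b^2+\varphi'')}{2b}+o(1)=\xi+\frac{\theta(W-b)^2}{2b}-\frac{\theta(\Lambda-\varphi'')}{2b}+o(1),$$
again with equality when $\xi>x-1$.

If $W<b-y^{0.1}$, then $Q-b^2\le-by^{0.1}$, while $\varphi''/b=y^{o(1)}$. The bound then tends to $-\infty$. Otherwise it is at most $\xi+o(1)$, and it equals $\xi+o(1)$ when $\xi>x-1$. ∎

### 5.6 From One Node to All Nodes

**Lemma 8.** *The expected number of cyclic nodes is at most $\ell^{O(1)}$. The expected number of cyclic nodes $v$ such that $BC(v)>n\ell^{2.9}$, or $|B_j(v)|>\ell^{0.8}\lambda^j$ for some $j\le R$, is $O(e^{-\sqrt\ell})$.*

**Proof.** In the coupling, $B_{3R}(v)$ contains a cycle with probability at most $\ell^{O(1)}/n$, and more than one with probability at most $\ell^{O(1)}/n^2$.

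Suppose it contains exactly one cycle $\mathcal C$. This cycle has at most $6R+1$ edges, and $v$ is acyclic in $G-e$ for each $e\in\mathcal C$. Every geodesic misses some $e\in\mathcal C$. Deleting that edge preserves the geodesic and does not increase the number of its competitors. Hence
$$BC_G(v)\le\sum_{e\in\mathcal C}BC_{G-e}(v).$$
Also, deleting the non-tree edge of $\mathcal C$ preserves all distances from $v$.

For a node counted in the second claim, there is thus an $e\in\mathcal C$ such that $v$ is acyclic and *large* in $G-e$. Here large means that $BC(v)>n\ell^{2.8}$ or that $|B_j(v)|>\ell^{0.8}\lambda^j$ for some $j\le R$. By Lemma 3, Lemma 6(a) with $z=\ell$, and (2), a given node is acyclic and large with probability $O(e^{-c\ell^{0.8}})$.

Both ends of $e$ lie within distance $9R$ of $v$ in $G-e$, so there are $\ell^{O(1)}$ ways to restore it. Restoring an edge multiplies the probability of a graph by $O(1/n)$. Summing over $v$ completes the proof. ∎

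With high probability no $3R$-ball contains two cycles. In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given nodes. Thus $N_L(v)\le2|B_L(v)|$ for all $v$.

It follows that cyclic nodes can be ignored. If $k>\sqrt n$, there are $o(k)$ of them in expectation. If $k\le\sqrt n$, then $b=\ell^{1-o(1)}$. Lemma 8 then shows that, with high probability, the three scores
$$\widetilde{BC}(v),\qquad \xi(v):=\theta(X(v)-b),\qquad\theta(\lambda^{-L}N_L(v)-b)\tag{10}$$
tend to $-\infty$ uniformly over the cyclic nodes.

For $j\le R$, call $v$ *$j$-high* if $B_j(v)$ induces a tree with at most $\ell^2\lambda^j$ nodes and $\lambda^{-j}|S_j(v)|\ge w-y^{0.9}$.

**Lemma 9.** *Let $I_v$ be an indicator that is determined by the labelled subgraph induced on $B_j(v)$ and vanishes unless $v$ is $j$-high. If $I=\sum_vI_v$ has mean $O(k)$, then*
$$\mathbb E[I(I-1)]\le(\mathbb EI)^2+o(k^2).$$

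**Proof.** Prescribe two disjoint balls. The two prescriptions have only $\ell^{O(1)}$ pairs in common, and both require these pairs to be non-edges. The joint probability is therefore $1+o(1)$ times the product.

It remains to count the pairs at distance $d\le2R$. If $k>\sqrt n$, they contribute $k\ell^{O(1)}=o(k^2)$. Let $k\le\sqrt n$. By Lemma 8, we may assume that the first node is acyclic and work in $\mathcal T$.

The expected number of $j$-high nodes at depth $d$, on the event that the root is $j$-high, equals $\lambda^d$ times a probability. It is the probability that both ends of a path of length $d$ are $j$-high, when independent copies of $\mathcal T$ are attached to the nodes of the path.

Add the normalized sphere sizes of the two ends. The $i$-th attached tree contributes terms of its martingale with total coefficient at most
$$a_i=\lambda^{-i}+\lambda^{i-d}\le1+1/\lambda.$$
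Take $t=\theta/(1+1/\lambda)$. By Jensen's inequality and convexity, the logarithmic moment generating function of the sum at $t$ is at most
$$\sum_i\varphi(ta_i)\le\varphi(\theta)\sum_ia_i=o(y).$$
The probability is thus at most $\exp(o(y)-2t(w-y^{0.9}))\le e^{-(1+c)y}$. Since $y\ge\ell/2$, these pairs contribute $n\ell^{O(1)}e^{-(1+c)y}=o(k)$. ∎

### 5.7 Proofs of the Theorems

By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

**Proof of Theorem 1.** On $\mathcal N_v$, the last two scores in (10) are $\xi_R$ and $\xi_L$. Fix $x$ and $\varepsilon>0$. By Lemmas 5(b), 7 and 8, the following holds for all but $o_{\mathbb P}(k)$ nodes: if one of the three scores exceeds $x$, then all three differ by at most $\varepsilon$.

Consider the nodes with $\xi(v)>x$. After we discard $o(k)$ of them in expectation, they are all $R$-high. By Lemmas 5 and 9, their number has mean $(e^{-x}+o(1))k$ and variance at most $e^{-x}k+o(k^2)$.

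If $k\to\infty$, this number is $(e^{-x}+o_{\mathbb P}(1))k$ for every $x$. For each of the three scores, the top $k$ nodes therefore differ from $\{v:\xi(v)>0\}$ in $o_{\mathbb P}(k)$ nodes.

Let $k$ be fixed. For large $x$, with probability close to one, at least $k$ values $\xi(v)$ exceed $-x$ and none exceeds $x$. Cover $[-x-1,x]$ by $O(1/\varepsilon)$ overlapping intervals of length $4\varepsilon$. By Lemma 9, two values in this range are within $2\varepsilon$ of each other with probability $O(\varepsilon)+o(1)$. Outside these events, the three scores have the same top $k$ nodes in the same order. Let $n\to\infty$, then $\varepsilon\to0$, then $x\to\infty$. ∎

This proof also establishes a fact that does not involve $L$:

(∗) For sufficiently negative $x$, with probability arbitrarily close to one, all but $o(k)$ SHSs have $\xi(v)>x$. Moreover, the $k$-th largest value of $\widetilde{BC}$ is $O_{\mathbb P}(1)$.

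**Proof of Theorem 2.** Condition on the random bits of the model. We may increase $L$ until $\lambda^L\ge\sqrt y$, since this preserves $L-L^*\to-\infty$. By (2) with $z=y$, all but $o_{\mathbb P}(k)$ nodes with $\xi(v)>x$ are then $L$-high.

Fix a large $D$. Order the pairs (score, identifier) lexicographically, and let $\mathcal S$ be the set of $L$-high nodes above a deterministic threshold. Each node is $L$-high with probability $o(1)$. We can therefore choose the threshold so that one of two cases holds:

- $\mathbb E|\mathcal S|=Dk+o(1)$;
- $\mathcal S$ contains every $L$-high node, and $\mathbb E|\mathcal S|\le Dk$.

In the first case, Lemma 9 and Chebyshev's inequality give $|\mathcal S|\ge k$ outside probability $O(1/D)+o(1)$. So in both cases, outside this probability, every returned node that is $L$-high belongs to $\mathcal S$.

In the coupling, membership of $v$ in $\mathcal S$ is determined by the first $L$ generations and their labels. These labels carry no information about later generations. Given that they are distinct, $\mathcal N_v$ still has probability $1-o(1)$. Lemma 5(c), together with $\xi_R\approx\xi$, therefore gives
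$$\mathbb E\,\#\{v\in\mathcal S:\xi(v)>x\}\le\varepsilon Dk+o(k)$$
for every $\varepsilon>0$. This expectation is thus $o(k)$. Let $D\to\infty$ and apply (∗). ∎

**Proof of Theorem 3.** By (∗), the $k$-th largest betweenness equals
$$2n\big(\kappa(b^2-\varphi'')+\zeta f+O_{\mathbb P}(\kappa b/\theta)\big)=(1+o_{\mathbb P}(1))\,2n\kappa w^2.$$
This proves part 1.

Under $\mathbb P_\theta$, the root degree is within $y^{0.9}$ of $\varphi(\theta)$ outside probability $y^{-0.8+o(1)}$. By (8) and (∗), all but $o_{\mathbb P}(k)$ SHSs have degree $(1+o(1))\varphi(\theta)$. Lemma 4 shows that this is $o(y/\log y)$. The usual Poisson tail and second-moment estimates show that the $k$-th largest degree is $(1+o_{\mathbb P}(1))y/\log y$. This proves part 2.

Given the unlabelled tree, the children of a root in $V_i$ choose their communities independently from row $i$ of $\Pi$. Since $\varphi(\theta)\to\infty$, the law of large numbers proves part 3. ∎

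### 5.8 Discussion

A diagonal argument extends Theorems 1 and 2 to a fixed small fraction $k=\lfloor\alpha n\rfloor$. For each $\varepsilon>0$ there is a $C_\varepsilon$ such that the following holds for all small $\alpha$ and all sufficiently large $n$. Depth $\lceil L^*\rceil+C_\varepsilon$ gives expected precision at least $1-\varepsilon$, while depth at most $L^*-C_\varepsilon$ gives at most $\varepsilon$.

In this regime $L^*$ does not depend on $n$. This agrees with the observation of Goel et al. (2023) that a few layers transfer across graph sizes. Our results are asymptotic, however, and give no numerical guarantee at the sizes used in experiments.

Theorem 3 also limits the usual interpretation of BC. When communities mix at a fixed positive rate, the nodes of highest BC are those whose neighborhoods grow fastest. They have no special preference for edges between communities.

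## 6. CONCLUSION

In sparse Erdős–Rényi graphs and balanced block models, the depth needed to discover the $k$ SHSs is $\log_\lambda\log(n/k)+\log^*(n/k)$, up to a bounded window. A single model without identifiers attains this depth throughout the family, and no local model does better.

Our proof does not cover unequal expected degrees, such as those of scale-free networks. It also does not cover communities joined by $o(n)$ edges, where true bridges begin to compete with fast-growing neighborhoods. The threshold in those settings remains to be found.

## References

- Aldous, D., Lyons, R., 2007. Processes on unimodular random networks. *Electron. J. Probab.* 12.
- Athreya, K.B., Ney, P.E., 1972. *Branching Processes*. Springer.
- Bahadur, R.R., Ranga Rao, R., 1960. On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Brandes, U., 2001. A faster algorithm for betweenness centrality. *J. Math. Sociol.* 25.
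- Burt, R.S., 1992. *Structural Holes*. Harvard University Press.
- Dachille, J., et al., 2026. Degree-mass message passing for betweenness ranking in directed and undirected networks. arXiv:2602.09716.
- Ercsey-Ravasz, M., Toroczkai, Z., 2010. Centrality scaling in large networks. arXiv:1003.0692.
- Exarchakos, G., van der Hofstad, R., Nagy, O., Pandey, M., 2026. Bringing order to network centrality measures. arXiv:2601.16236.
- Fan, C., et al., 2019. Learning to identify high betweenness centrality nodes from scratch. *CIKM*.
- Fountoulakis, N., Reed, B.A., 2008. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Struct. Algorithms* 33.
- Freeman, L.C., 1977. A set of measures of centrality based on betweenness. *Sociometry* 40.
- Frieze, A., Raut, A., 2024. The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410.
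- Goel, D., Shen, H., Tian, H., Guo, M., 2023. Effective graph-neural-network based models for discovering structural hole spanners in large-scale and diverse networks. arXiv:2302.12442.
- Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- van der Hofstad, R., Hooghiemstra, G., Van Mieghem, P., 2005. Distances in random graphs with finite variance degrees. *Random Struct. Algorithms* 27.
- van der Hofstad, R., Pandey, M., 2023. Connectivity of random graphs after centrality-based vertex removal. arXiv:2303.16596.
- Kornbluth, Y., et al., 2018. Network overload due to massive attacks. arXiv:1802.03901.
- Loomba, S., Jones, N.S., 2021. Geodesic length distribution in sparse network ensembles. arXiv:2111.02330.
- Loukas, A., 2020. What graph neural networks cannot learn: depth vs width. *ICLR*.
- Martin, T., Zhang, X., Newman, M.E.J., 2014. Localization and centrality in networks. *Phys. Rev. E* 90.
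- Maurya, S.K., Liu, X., Murata, T., 2019. Fast approximations of betweenness centrality with graph neural networks. *CIKM*.
- Norros, I., Reittu, H., 2006. On a conditionally Poissonian graph process. *Adv. Appl. Probab.* 38.
- Riordan, O., Wormald, N., 2010. The diameter of sparse random graphs. *Combin. Probab. Comput.* 19.
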